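# Four Rollouts per Noise Realization Suffice, and Three Do Not: Accuracy-Independent Learning of Controllable Linear Quadratic Systems over a Finite Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free methods for noisy Linear Quadratic Reinforcement Learning (LQ RL) see only the total cost of each policy they try, and the available inference theory gives confidence intervals of width $n^{-1/2}$. A simulator, however, can run $k$ policies on the same realization of the noise. We find the smallest $k$ for which the sample size stops depending on the target accuracy $\varepsilon$.

We consider unknown time-invariant systems with state dimension $d$, horizon $T$, positive definite weights and an injective input matrix, in which every state is reachable in $T-2$ steps. Costs are observed exactly, and the learner uses linear feedback gains from a fixed ball. For standard Gaussian noise and any compact class of such systems with nonempty interior, the threshold is four. If $k\le3$, every adaptive learner needs a number of rollouts that grows at least as a power of $1/\varepsilon$. If $k\ge4$, the number needed lies between $d(d+1)/2$ and $44d^2$ for all small $\varepsilon$. The upper bound comes from a four-point policy gradient estimator whose error vanishes with the perturbation radius on a single noise realization. It includes single-input systems and needs no moment or independence assumptions.

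## 1 Introduction

Reinforcement learning policies are often trained and validated in a simulator, where greater precision normally requires more samples. Pan et al. [15] study this for noisy LQ RL over a finite horizon. They give a central limit theorem for averaged zeroth-order policy gradient (PG) iterates and an online bootstrap for the optimal policy. Their gradient estimate evaluates a sample of the cost function at the current policy and at $m$ perturbations of one stage. In their theorems, $m$ affects only the asymptotic covariance.

Suppose that such evaluations share one realization of the noise, which we call a *seed*. Can the number of evaluations per seed change the rate itself? How many are needed to make the noise harmless?

If the learner saw the states, subtracting two trajectories would cancel the noise. Here it sees one number per rollout and acts only through feedback gains, so every perturbation is multiplied by an unobserved random state. A second difference of costs removes the additive effect of the noise but keeps this unknown factor. We show that a suitable third difference carries the same factor, so that their ratio isolates a noise-free policy gradient. This takes four rollouts. We also show that no procedure can manage with three.

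### 1.1 Main Contribution

Throughout, costs are observed exactly, the weights are time-invariant and positive definite, and the input matrix is injective. Our contributions are as follows.

1. **Four rollouts suffice.** On a compact class of systems in which every state is reachable in $T-2$ steps, at most $10d^2+1$ seeds, each used four times, determine the optimal policy to any prescribed accuracy. The queries are nonadaptive and may lie in any ball of gains. The noise is arbitrary, provided that one fixed linear functional of the initial state is almost surely nonzero. For classes with nonempty interior, the order $d^2$ is optimal even for a learner that is told the noise.

2. **Three rollouts do not.** For bounded gains, standard Gaussian noise and $T\ge2$, we prove a polynomial lower bound near every system. The learner may choose each query after seeing all earlier answers and may return to old seeds. The main step shows that a randomized policy can imitate the pathwise cost of a deterministic policy only by concentrating near it.

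We also show that gradient descent with the four-point estimator converges linearly, with high probability, at the stages where every state is reachable. This result assumes independent noise with finite variance and a bounded density in one direction.

Section 2 states the problem. Sections 3 and 4 describe the gradient estimator and the inference procedure. Section 5 contains the theorems, and Section 6 concludes. Proofs are in the appendix.

### 1.2 Related Work

Convergence of PG for LQ control was established by Fazel et al. [6] and, for noisy finite-horizon problems, by Hambly, Xu and Yang [7]. Malik et al. [9] reach excess cost $\varepsilon$ with $\tilde O(\varepsilon^{-2})$ single evaluations, or with $\tilde O(\varepsilon^{-1})$ pairs that share a random initial state. More recent $\tilde O(\varepsilon^{-1})$ bounds appear in [8, 10]. Mohammadi et al. [11] obtain $O(\log(1/\varepsilon))$ from paired evaluations when there is no process noise. With process noise and $n$ independent rollouts, Tu and Recht [17] prove a lower bound of order $1/n$ on the excess cost.

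Reusing seeds in policy search is the idea behind PEGASUS [12]. Multi-point feedback is studied in [1, 5]; over general convex problems, evaluations beyond the second improve the dimension factor but not the rate. Paczolay et al. [14] prove black-box lower bounds for two policy experiments with shared randomness. These works do not determine a threshold in $k$ for LQ systems.

We borrow two techniques. The dimension count that selects finitely many experiments is due to Sontag [16]. Bounding total variation by integration by parts follows [3, 13]. Those papers treat fixed polynomials of a Gaussian vector, whereas our polynomials are chosen adaptively and may nearly coincide.

## 2 Problem formulation

For $t=0,\dots,T-1$, let
$$x_{t+1}=Ax_t+Bu_t+\omega_t,\qquad u_t=-K_tx_t,$$
with $x_t\in\mathbb R^d$ and $u_t\in\mathbb R^p$. A seed is a vector
$$\xi=(\xi_0,\dots,\xi_T)=(x_0,\omega_0,\dots,\omega_{T-1})\in\mathbb R^{\bar d},\qquad \bar d=d(T+1).$$
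A *rollout* of the policy $K=(K_0,\dots,K_{T-1})$ on $\xi$ returns
$$c(K;\xi)=\sum_{t=0}^{T-1}\left(x_t^\top Qx_t+u_t^\top Ru_t\right)+x_T^\top Q_Tx_T .$$
The parameter $\theta=(A,B,Q,R,Q_T)$ is unknown. Its dimension is
$$D=d^2+dp+d(d+1)+p(p+1)/2 .$$

Fix a closed ball $\mathcal K$ of policies, with any center and any positive radius. A *$k$-point learner* repeatedly chooses a policy in $\mathcal K$ and the label of a seed, and receives the cost. It may randomize and adapt to all earlier answers. It never sees the seeds or the states, and it may use each seed at most $k$ times.

### 2.1 Preliminaries

Norms are Euclidean or Frobenius unless marked otherwise. Positive constants $c,C$ may change from line to line. Write $\mathcal R_t=\operatorname{range}[B,AB,\dots,A^{t-1}B]$.

**Assumption 2.1 (Cost and input matrices).** The matrices $Q,R,Q_T$ are positive definite, and $B$ has rank $p$.

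**Assumption 2.2 (Reachability).** $T\ge3$ and $\mathcal R_{T-2}=\mathbb R^d$.

Assumption 2.1 gives $p\le d$, so $D\le5d^2$. Assumption 2.2 holds for every controllable pair $(A,B)$ when $T\ge d+2$.

For a policy $K$, put $F_t=A-BK_t$, $P_T=Q_T$ and
$$P_t=Q+K_t^\top RK_t+F_t^\top P_{t+1}F_t,\qquad H_t=R+B^\top P_{t+1}B,\qquad E_t=H_tK_t-B^\top P_{t+1}A .$$
The target is the Riccati policy $K^\star=K^\star(\theta)$, defined backward in time by $E_t=0$. It minimizes the expected cost under independent, centered, square-integrable noise. It is also the unique policy that is optimal from every time and state in the absence of noise.

The cost is a quadratic form in the seed, $c(K;\xi)=\xi^\top M_\theta(K)\xi$. The matrix $M_\theta(K)$ is positive definite and polynomial in $(\theta,K)$. Its blocks include
$$M_{t,t}=P_t,\qquad M_{t+1,t}=P_{t+1}F_t. \tag{1}$$

Define $h_s(u,K)=u^\top H_su$. This is the noise-free cost of applying $u$ at the origin at time $s$ and then following $K$. The resulting state at time $t>s$ is $b_t=F_{t-1}\cdots F_{s+1}Bu$. Replacing $K_t$ by $K_t+Z$ changes $h_s$ by
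$$2(Zb_t)^\top E_tb_t+(Zb_t)^\top H_t(Zb_t). \tag{2}$$

## 3 Four-point policy gradient descent for LQ RL

Fix a unit vector $v\in\mathbb R^d$. Choose a stage $s$, a vector $u\ne0$, a policy $K$, a direction $V$ with $V_t=0$ for $t\le s$, and a radius $r\in(0,1]$. On one seed, let $f(\sigma)$ be the cost of the policy
$$\left(K_0,\dots,K_{s-1},\;K_s+\sigma uv^\top,\;K_{s+1}+\sigma rV_{s+1},\dots,K_{T-1}+\sigma rV_{T-1}\right).$$
The perturbation at stage $s$ does not shrink with $r$. Our estimator is
$$\widehat\psi=\frac{f(2)-3f(1)+3f(0)-f(-1)}{3r\,\{f(1)-2f(0)+f(-1)\}}, \tag{3}$$
with $\widehat\psi=0$ if the denominator vanishes.

**Lemma 3.1 (Pathwise gradient estimator).** Let $(\theta,u,K,V)$ range over a compact set on which Assumption 2.1 holds and $u\neq0$. There is a constant $C$ with the following property. For any seed with $v^\top x_s\neq0$, put $\Xi=\|\xi\|^2/(v^\top x_s)^2$. If $Cr\Xi\le1$, then
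$$\left|\widehat\psi-\partial_V\log h_s(u,K)\right|\le Cr\Xi .$$

Thus one seed gives a derivative of a noise-free objective to any accuracy. To use this in PG, let $e_1,\dots,e_p$ be the standard basis and set
$$L(K)=\sum_{s=0}^{T-2}\sum_{j=1}^p\log h_s(e_j,K).$$

**Algorithm 1: Four-point policy gradient descent.**

1. **Input:** an initial policy $K^0$, a stage $\nu$, a step size $\eta$ and a radius $r_0\le1$.
2. At iteration $\ell$, estimate the partial derivatives of the $(s,j)$ summand of $L$ in the entries of $K_t$, for $t\ge\nu$ and $t>s$. For each, use (3) with a fresh seed and radius $r_04^{-\ell}$.
3. Sum these estimates, and set $K_t^{\ell+1}=K_t^\ell-\eta\widehat\nabla_tL(K^\ell)$ for $t\ge\nu$. Keep the earlier gains fixed.

## 4 Statistical inference from a fixed number of seeds

The gains at early stages act on states that no policy can yet steer to. We recover them, together with the later gains, by fitting a time-invariant model to the estimated derivatives.

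A *probe* is a triple $\zeta=(u,K,V)$, used with $s=0$. Write $\psi_\theta(\zeta)=\partial_V\log h_0(u,K)$. Choose an open ball $\mathcal Z$ of probes on which $u\neq0$ and the four policies in (3) lie in $\mathcal K$ for all $r\le1$. Let $\Theta$ be a compact class that contains the true system.

**Algorithm 2: Four-point estimation and confidence region.**

1. **Input:** a radius $r\le1$ and probes $\zeta_1,\dots,\zeta_n\in\mathcal Z$, where $n=2D+1$.
2. Compute (3) for each probe on its own seed, and collect the results in $\widehat\Psi\in\mathbb R^n$.
3. Put $\Psi(\theta)=(\psi_\theta(\zeta_i))_{i\le n}$. Let $\widehat\theta$ minimize $\|\Psi(\theta')-\widehat\Psi\|_\infty$ over $\theta'\in\Theta$.
4. **Output:** $\widehat K=K^\star(\widehat\theta)$ and the region
$$\mathcal E=\left\{K^\star(\theta'):\theta'\in\Theta,\ \|\Psi(\theta')-\widehat\Psi\|_\infty\le\sqrt r\right\}.$$

## 5 Theoretical properties

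For independent standard Gaussian seeds, let $N_k(\varepsilon)$ be the smallest budget of rollouts with which some $k$-point learner achieves
$$\mathbb P_\theta\left(\|\widehat K-K^\star(\theta)\|\le\varepsilon\right)\ge3/4\quad\text{for all }\theta\in\Theta .$$

**Theorem 5.1 (Exact threshold).** Let $\Theta\subset\mathbb R^D$ be compact with nonempty interior, and let its elements satisfy Assumptions 2.1 and 2.2. There are $c,\gamma>0$ such that, for all sufficiently small $\varepsilon$,
$$N_k(\varepsilon)\ge c\,\varepsilon^{-\gamma}\quad\text{if }k\le3,\qquad\qquad \frac{d(d+1)}2\le N_k(\varepsilon)\le44d^2\quad\text{if }k\ge4 .$$

The next two subsections give the stronger statements from which this follows.

### 5.1 Validation of the four-point procedures

**Theorem 5.2 (Pathwise accuracy and coverage).** Let $\Theta$ be a compact set of systems satisfying Assumptions 2.1 and 2.2. For Lebesgue almost every choice of probes in Algorithm 2, there are $C,\beta>0$ such that the following holds. Take any $\theta\in\Theta$, any $r\in(0,1]$ and any seeds $\xi^1,\dots,\xi^n$ with $v^\top x_0^i\ne0$. Put $\Xi=\max_i\|\xi^i\|^2/(v^\top x_0^i)^2$. Then
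$$\|\widehat K-K^\star(\theta)\|\le C(r\Xi)^\beta,\qquad \operatorname{diam}\mathcal E\le Cr^{\beta/2},$$
and $K^\star(\theta)\in\mathcal E$ whenever $C\sqrt r\,\Xi\le1$.

In particular, let the seeds have any joint law under which $v^\top x_0^i\ne0$ almost surely. As $r\to0$ with $n$ fixed, the coverage of $\mathcal E$ tends to one and its diameter tends to zero.

The numerical example of [15] has $d=4$, $p=2$, $T=10$, constant weights and $[B,AB]$ invertible. The theorem applies to a neighborhood of it with 95 seeds.

**Theorem 5.3 (Linear convergence of four-point PG).** Let Assumption 2.1 hold, and let $\mathcal R_\nu=\mathbb R^d$ with $\nu\le T-1$. Let the seeds be i.i.d., with independent square-integrable blocks $\xi_t$ such that each $v^\top\xi_t$ has a bounded density. For every $K^0$ and every sufficiently small $\eta$, there are $C<\infty$ and $\lambda<1$ such that, with probability at least $1-Cr_0^{1/3}$, Algorithm 1 satisfies
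$$\|K_t^\ell-K_t^\star\|\le C\lambda^\ell\quad\text{for all }t\ge\nu\text{ and }\ell\ge0 .$$

Algorithm 1 is not constrained to $\mathcal K$, but on this event its queries stay in a fixed bounded set.

### 5.2 Lower bounds

**Theorem 5.4 (Three rollouts per seed).** Let $T\ge2$, let $\theta$ satisfy Assumption 2.1, and let the seeds be independent and standard Gaussian. There are $\gamma>0$, depending only on $\bar d$, and $C<\infty$ with the following property. For every 3-point learner that uses at most $n$ seeds, and every $\theta'$ near $\theta$, the laws of its output satisfy
$$d_{\rm TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le Cn\|\theta-\theta'\|^\gamma .$$

The difficulty is uniformity. As (3) shows, a learner can profit by forming a combination of costs that nearly vanishes and then dividing by a small number. The next lemma shows that, with three policies, such a combination is never disproportionately sensitive to the parameter.

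**Lemma 5.5 (Rigidity of three policies).** Let $\theta$ satisfy Assumption 2.1. There is a constant $C$ such that, for all $K^1,K^2,K^3\in\mathcal K$, all $\mu\in\mathbb R^3$ and all twice continuously differentiable matrix-valued functions $G$ on $\mathcal K$,
$$\Big\|\sum_i\mu_iG(K^i)\Big\|\le C\|G\|_{C^2}\Big\|\sum_i\mu_iM_\theta(K^i)\Big\| .$$

The number three enters through signs. Three coefficients with zero sum always compare one policy with a probability mixture of the other two. Four coefficients need not.

**Proposition 5.6 (Dimension and reachability).** Let the seeds be independent and standard Gaussian, and let $k$ be arbitrary.

(a) For $\Theta$ as in Theorem 5.1 and small $\varepsilon$, at least $d(d+1)/2$ rollouts are needed, even if the learner is told the seeds.

(b) Let $\theta$ satisfy Assumption 2.1, with $\mathcal R_{T-1}\ne\mathbb R^d$. For small $\varepsilon$, accuracy $\varepsilon$ with probability $3/4$ throughout a neighborhood of $\theta$ requires at least $c\varepsilon^{-2}$ seeds.

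Part (b) shows that Assumption 2.2 is within one time step of being necessary.

**Remark 5.7 (Nonregularity).** Even two rollouts per seed can beat the rate $n^{-1/2}$, so the usual Fisher information bounds do not give Theorem 5.4. Take $d=p=1$ and $T=3$, with only $R$ unknown. Suppose that $\mathcal K$ contains $0$ and a policy $K$ with $K_2\ne0$, and let $\lambda(R)=\max_{\xi\neq0}c(K;\xi)/c(0;\xi)$.

By (1), $M_\theta(K)-M_\theta(0)$ is indefinite, so $\lambda>1$ and a maximizer uses a nonzero control. Hence the convex function $\lambda(R)$ has positive slope. The ratio is within $C\tau^2$ of its maximum on a cap of radius $\tau$ in $S^3$. Its sample maximum over $n$ Gaussian seeds therefore determines $R$ to $O_{\mathbb P}(n^{-2/3})$.

## 6 Conclusion

For the systems of Theorem 5.1, four rollouts per seed are as good, up to a constant factor in sample size, as knowing the noise. Three leave a polynomial dependence on the accuracy.

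The results have limits. Formula (3) divides by $r$, so higher accuracy requires more digits in the observed costs. Algorithm 2 involves a global minimization, which we do not claim to be efficient. The exponents $\beta$ and $\gamma$ are not optimized. We have not determined the exact rates for two and three rollouts, or the threshold when $\mathcal R_{T-1}=\mathbb R^d\neq\mathcal R_{T-2}$.

## Appendix

### A.1 Proof of Lemma 3.1

Put $a=v^\top x_s$. Adding $\sigma uv^\top$ to $K_s$ leaves $x_0,\dots,x_s$ unchanged and adds $-\sigma au$ to $u_s$. Let $K'$ be any policy that agrees with $K$ up to stage $s$. By linearity of the dynamics, this perturbation turns its cost into
$$c(K';\xi)+\sigma a\,g(K';\xi)+\sigma^2a^2h_s(u,K'),$$
where $g$ is linear in $\xi$ and polynomial in the other variables.

Take $K'=K+\sigma rV$ and expand in $r$. Since $|a|\le C\|\xi\|$, for $|\sigma|\le2$ we have
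$$f(\sigma)=c+\sigma(ag+r\partial_Vc)+\sigma^2(a^2h_s+ra\,\partial_Vg)+\sigma^3ra^2\partial_Vh_s+O(r^2\|\xi\|^2),$$
with all coefficients evaluated at $K$. The numerator of (3) is therefore $6ra^2\{\partial_Vh_s+O(r\Xi)\}$, and the denominator is $6ra^2\{h_s+O(r\Xi)\}$. The claim follows because $h_s\ge u^\top Ru$ is bounded below. ∎

### A.2 Proof of Theorem 5.2

**Lemma A.1 (Identification).** Let $\theta,\theta'$ satisfy Assumptions 2.1 and 2.2. If $\psi_\theta=\psi_{\theta'}$ on $\mathcal Z$, then $K^\star(\theta)=K^\star(\theta')$.

*Proof.* Primes refer to $\theta'$. Both functions are rational, so they agree for all $u\neq0$, $K$ and $V$. Hence $h_0'(u,K)=\alpha(u)h_0(u,K)$ with $\alpha(u)>0$.

Let $J(u_0,\dots,u_{T-1})$ be the noise-free cost of an input sequence started at $x_0=0$. Any sequence whose states $x_1,\dots,x_{T-1}$ are nonzero is generated by $u=u_0$ and some gains $K_1,\dots,K_{T-1}$. In that case $x_t=b_t$ and $J=h_0(u,K)$. Such sequences are dense, so the values of $b_t$ are dense in $\mathcal R_t$.

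*Step 1: the dynamics agree up to a scalar.* Take $Z=wz^\top$ in (2), with $w\neq0$, and compare quadratic terms:
$$(w^\top H_t'w)(z^\top b_t')^2=\alpha(u)(w^\top H_tw)(z^\top b_t)^2,\qquad1\le t\le T-1. \tag{4}$$
For $t=1$, this says that $B'u$ is parallel to $Bu$ for every $u$. Both matrices are injective, so $B'=\kappa B$ for some $\kappa\ne0$. Then (4) shows that $\alpha$ is constant.

For general $t$, fix $w$ and the gains after stage $t$. This fixes $H_t$ and $H_t'$. By (4), the polynomials $z^\top b_t'$ and $z^\top b_t$ in $(z,u,K_1,\dots,K_{t-1})$ have proportional squares. Thus $b_t'=\kappa_tb_t$ for a constant $\kappa_t\neq0$, with $\kappa_1=\kappa$. For $1\le t\le T-2$, it follows that
$$\kappa_t(A'-\kappa BK_t)b_t=\kappa_{t+1}(A-BK_t)b_t .$$
The terms containing $K_t$ give $\kappa_{t+1}=\kappa\kappa_t$. The remaining terms give $(A'-\kappa A)b_t=0$. Taking $t=T-2$, we obtain $A'=\kappa A$. Since $b_t'=\kappa^tb_t$, density also gives
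$$J'(u_0,\kappa u_1,\dots,\kappa^{T-1}u_{T-1})=\alpha J(u_0,\dots,u_{T-1}). \tag{5}$$

*Step 2: the scalar is $\pm1$.* Assumption 2.2 implies $p(T-1)>d$. Hence some nonzero input sequence $\mathbf w=(w_0,\dots,w_{T-2})$ returns the state to zero. The sequence $\mathbf w'=(\kappa^tw_t)_t$ does the same for $\theta'$. Time invariance gives $J(\mathbf w,0)=J(0,\mathbf w)>0$, and likewise for $J'$ and $\mathbf w'$. By (5),
$$J'(\mathbf w',0)=\alpha J(\mathbf w,0),\qquad\kappa^2J'(0,\mathbf w')=\alpha J(0,\mathbf w).$$
Therefore $\kappa^2=1$.

Changing the signs of both $A'$ and $B'$ affects neither $h_0'$ nor $K^\star(\theta')$. Rescaling all weights does not affect $K^\star(\theta')$. We may thus assume that $A'=A$, $B'=B$ and $J'=J$.

*Step 3: the control problems agree.* Define
$$\phi(x,u)=x^\top Qx+u^\top Ru+(Ax+Bu)^\top Q_T(Ax+Bu)-x^\top Q_Tx .$$
By telescoping, the noise-free cost from time $t$ equals $x_t^\top Q_Tx_t+\sum_{j=t}^{T-1}\phi(x_j,u_j)$. So $K^\star$ depends only on $(A,B,\phi)$. Moreover,
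$$J(u_0,\dots,u_{T-1})-J(0,u_0,\dots,u_{T-2})=\phi(x_{T-1},u_{T-1}),$$
where $x_{T-1}$ belongs to the first input sequence. By reachability, the pair $(x_{T-1},u_{T-1})$ is arbitrary. Hence $\phi'=\phi$. ∎

We now prove the theorem. Let $\mathcal U\subset\mathbb R^D$ be the open semialgebraic set defined by the two assumptions, and let $m=\dim\mathcal Z$. Consider the semialgebraic set of tuples $(\theta,\theta',\zeta_1,\dots,\zeta_n)\in\mathcal U^2\times\mathcal Z^n$ such that
$$K^\star(\theta)\neq K^\star(\theta'),\qquad\psi_\theta(\zeta_i)=\psi_{\theta'}(\zeta_i)\ \text{ for all }i .$$
For fixed $(\theta,\theta')$, Lemma A.1 confines each $\zeta_i$ to the zero set of a nonzero polynomial. The whole set therefore has dimension at most $2D+n(m-1)=nm-1$, and its projection to $\mathcal Z^n$ has measure zero. For all other choices of probes, $\Psi(\theta)=\Psi(\theta')$ implies $K^\star(\theta)=K^\star(\theta')$ on $\mathcal U$.

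We use the Łojasiewicz inequality [2, Corollary 2.6.7]. It states that if $g_1,g_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $g_2$ vanishes wherever $g_1$ does, then $|g_2|\le C|g_1|^\beta$ for some $\beta>0$. Cover $\Theta$ by finitely many closed balls in $\mathcal U$ and apply the inequality to pairs from their union:
$$\|K^\star(\theta)-K^\star(\theta')\|\le C\|\Psi(\theta)-\Psi(\theta')\|_\infty^\beta,\qquad\theta,\theta'\in\Theta .$$
This bounds the diameter of $\mathcal E$.

If $Cr\Xi\le1$, Lemma 3.1 gives $\|\widehat\Psi-\Psi(\theta)\|_\infty\le Cr\Xi$. This proves the coverage statement. It also gives $\|\Psi(\widehat\theta)-\Psi(\theta)\|_\infty\le2Cr\Xi$, and hence the error bound. If $Cr\Xi>1$, the error bound holds because $K^\star$ is bounded on $\Theta$. ∎

### A.3 Proof of Theorem 5.3

Regard $L$ as a function of the gains at stages $t\ge\nu$. For such $t$, the vectors $b_{t,s,j}=F_{t-1}\cdots F_{s+1}Be_j$ with $s<t$ span $\mathcal R_t=\mathbb R^d$, because feedback does not change the reachable subspace. By (2),
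$$\nabla_tL=2E_t\sum_{s<t}\sum_j\frac{b_{t,s,j}b_{t,s,j}^\top}{h_s(e_j,K)},$$
and the double sum is positive definite. On bounded sets, therefore, $\|E_t\|\le C\|\nabla L\|$.

The matrix $K_t-H_t^{-1}E_t=H_t^{-1}B^\top P_{t+1}A$ is a smooth function of the later gains. It equals $K_t^\star$ when they are optimal. Backward induction gives, on bounded sets,
$$\max_{t\ge\nu}\|K_t-K_t^\star\|\le C\|\nabla L\|. \tag{6}$$

Next, $h_s(e_j,K)\ge\lambda_{\min}(R)(1+\|K_tb_{t,s,j}\|^2)$. The spanning vectors depend continuously on the gains before $t$, so forward induction shows that sublevel sets of $L$ are compact. By (6), the minimizer of $L$ is $(K^\star_t)_{t\ge\nu}$. Smoothness and (6) then give $L-\min L\le C\|\nabla L\|^2$ on $\mathcal S=\{L\le L(K^0)+1\}$.

For any fixed policy, $v^\top x_s$ has a density with the same bound as that of $v^\top\xi_s$. Hence
$$\mathbb P(\Xi>y)\le\mathbb P(\|\xi\|^2>y^{1/3})+\mathbb P(|v^\top x_s|<y^{-1/3})\le Cy^{-1/3}.$$
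Apply this with $y=c2^\ell/r_0$ and sum over the seeds of all iterations. By Lemma 3.1, outside an event of probability $Cr_0^{1/3}$, the gradient error at step $\ell$ is at most $2^{-\ell}$ as long as $K^\ell\in\mathcal S$. For small $\eta\le1$, the descent inequality then reads
$$L(K^{\ell+1})\le L(K^\ell)-\tfrac\eta2\|\nabla L(K^\ell)\|^2+\tfrac\eta24^{-\ell}.$$
It keeps the iterates in $\mathcal S$ and makes $L(K^\ell)-\min L$ decay geometrically. The same inequality gives geometric decay of $\|\nabla L(K^\ell)\|$, and (6) finishes the proof. ∎

### A.4 Proof of Lemma 5.5

Write $\Lambda G=\sum_i\mu_iG(K^i)$ and $e=\|\Lambda M_\theta\|$. The block $M_{T,T}=Q_T$ gives $|\sum_i\mu_i|\le Ce$. Subtracting this sum from $\mu_1$ changes $\Lambda M_\theta$ by at most $Ce$, and $\Lambda G$ by at most $C\|G\|_{C^2}e$. So we may assume that $\sum_i\mu_i=0$ and $\mu\neq0$.

The coefficient of largest modulus is then opposite in sign to the other nonzero coefficients. After rescaling,
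$$\Lambda G=\mathbb E\,G(K+U)-G(K),$$
where $K$ is one of the three policies and $K+U$ is a random choice between the other two. Put $m_t=\|\mathbb EU_t\|$ and $v_t=\mathbb E\|U_t\|^2$. By Taylor's formula, it suffices to prove that $m_t+v_t\le Ce$ for every $t$. We use backward induction.

Suppose that $v_j\le Ce$ for all $j>t$, which is vacuous for $t=T-1$. Let $P$ and $F$ be $P_{t+1}$ and $F_t$ at $K$, and let $\widetilde P$ be $P_{t+1}$ at $K+U$. Since $P_{t+1}$ depends only on the gains after stage $t$,
$$\mathbb E\|\widetilde P-P\|^2\le Ce .$$
By (1), the blocks $(t+1,t+1)$ and $(t+1,t)$ give
$$\|\mathbb E\widetilde P-P\|\le e,\qquad\|\mathbb E[\widetilde P(F-BU_t)]-PF\|\le e .$$
Hence $\|\mathbb E[\widetilde PBU_t]\|\le Ce$. The smallest singular value of $PB$ is bounded below, so the Cauchy–Schwarz inequality yields
$$m_t\le Ce+C\sqrt{ev_t}. \tag{7}$$

The block $(t,t)$ of $\Lambda M_\theta$ equals
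$$\mathbb E[U_t^\top(R+B^\top\widetilde PB)U_t]+F^\top(\mathbb E\widetilde P-P)F+X+X^\top,$$
where $X=K_t^\top R\,\mathbb EU_t-F^\top\mathbb E[\widetilde PBU_t]$. Taking traces gives $\lambda_{\min}(R)v_t\le Ce+Cm_t$. Together with (7), this gives $v_t\le Ce$ and then $m_t\le Ce$. ∎

### A.5 Proof of Theorem 5.4

We use a standard sublevel estimate. Let $\mathcal F$ be a finite-dimensional space of real-analytic vector-valued maps on a compact connected real-analytic manifold. Then there are $c,C>0$ such that
$$\operatorname{vol}\{\|G\|\le\tau\sup\|G\|\}\le C\tau^c\qquad(0\neq G\in\mathcal F,\ \tau>0). \tag{8}$$
Indeed, near each point and each normalized $G$, some directional derivative of some component, of an order $j\ge0$, is bounded away from zero in a chart. For $j=0$, small sublevel sets are locally empty. For $j\ge1$, van der Corput's lemma [4] bounds their measure by $C\tau^{1/j}$. Compactness gives (8).

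**Lemma A.2 (Three adaptive quadratic measurements).** Let $\xi$ be standard Gaussian in $\mathbb R^{\bar d}$, with $\bar d\ge3$. A strategy chooses three pairs $(M_j,M_j')$ of symmetric matrices, each as a measurable function of the earlier answers. Suppose that, for all such choices, $C_0^{-1}I\preceq M_1\preceq C_0I$ and
$$\Big\|\sum_j\mu_j(M_j'-M_j)\Big\|\le\delta\Big\|\sum_j\mu_jM_j\Big\|\quad\text{for all }\mu\in\mathbb R^3. \tag{9}$$
The answers are $\xi^\top M_j\xi$ in one experiment and $\xi^\top M_j'\xi$ in the other. Then their laws differ by at most $C\delta^\gamma$ in total variation, where $\gamma>0$ depends only on $\bar d$, and $C$ only on $\bar d$ and $C_0$.

*Proof.* We may assume that $\delta$ is small.

*Step 1: the first answer.* Put $w=M_1^{1/2}\xi$ in the first experiment and $w=(M_1')^{1/2}\xi$ in the second. By Pinsker's inequality, the two laws of $w$ differ by at most $C\delta$. At this cost, let $w\sim\mathcal N(0,M_1)$ in both. In the new coordinates the first pair is $(I,I)$, and (9) holds with $C\delta$.

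If $M_j$ is a linear combination of its predecessors, then by (9) the matrix $M_j'$ is the same combination of its own. Such a query gives no information and can be dropped. Apply the Gram–Schmidt procedure to the remaining unprimed matrices, and use the same coefficients for the primed ones. If fewer than three queries remain, append arbitrary orthogonal ones that are identical in both experiments.

The last two queries are now pairs $(S_j,S_j')$, $j=2,3$. The matrices $S_2,S_3$ are traceless and orthonormal, and $\|S_j'-S_j\|\le C\delta$.

Condition on the first answer $\rho=\|w\|^2$. This fixes $S_2$ and $S_2'$. The direction $z=w/\|w\|$ has density $\pi(z)\propto\exp(-\rho z^\top M_1^{-1}z/2)$ on the unit sphere. Since $\|\nabla\log\pi\|\le C\rho$ and $\pi$ integrates to one,
$$\Pi:=\|\pi\|_{C^1}\le C(1+\rho)^{\bar d}.$$
Thus $\mathbb E\Pi\le C$, and it suffices to bound the conditional distance by $C\Pi\delta^\gamma$. We divide the remaining answers by $\rho$.

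*Step 2: the second answer.* Let $\tau$ be a small positive power of $\delta$, chosen below. Write $O_*(x)$ for a quantity bounded by $C\tau^{-C'}x$, where $C'$ depends only on $\bar d$.

Let $Y$ consist of the numbers between the extreme eigenvalues of $S_2$ whose distance from every eigenvalue is at least $\tau$. We have $\|S_2-\lambda I\|\ge1$ for all $\lambda$. By (8), the second answer lies in $Y$ except with probability $C\Pi\tau^c$, in either experiment.

For $y\in Y$, diagonalizing $S_2$ gives a matrix $W$ with
$$W^\top(S_2-yI)W=\Omega,\qquad\|W\|+\|W^{-1}\|=O_*(1).$$
Here $\Omega$ is diagonal with entries $\pm1$, and both signs occur. Write $W^\top(S_2'-yI)W=\Omega+X$, where $\|X\|=O_*(\delta)$. Define $W'=W(I+\Omega X)^{-1/2}$ by its power series. Then
$$W'^\top(S_2'-yI)W'=\Omega,\qquad\|W'-W\|=O_*(\delta).$$

Let $\Sigma=\{q:\|q\|=1,\ q^\top\Omega q=0\}$, which is a product of two spheres. The map $q\mapsto z=Wq/\|Wq\|$ of the unit sphere has Jacobian $|\det W|\,\|Wq\|^{-\bar d}$. It turns $z^\top S_2z-y$ into $q^\top\Omega q/\|Wq\|^2$, whose gradient has norm $2\|Wq\|^{-2}$ at points of $\Sigma$. By the coarea formula, the pair $(y,q)$ has density
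$$\pi_y(q)=\tfrac12|\det W|\,\|Wq\|^{2-\bar d}\,\pi\!\left(Wq/\|Wq\|\right),\qquad y\in Y,\ q\in\Sigma .$$
The second experiment has the same formula with $W'$, which defines $\pi_y'$. Consequently,
$$\|\pi_y\|_{C^1}=O_*(\Pi),\qquad\|\pi_y-\pi_y'\|_\infty=O_*(\Pi\delta). \tag{10}$$

*Step 3: the third answer is rarely near a critical point.* Fix $y\in Y$. This fixes $S_3$ and $S_3'$, however the strategy chooses them. The third answer is
$$g(q)=(Wq)^\top S_3(Wq)/\|Wq\|^2$$
in the first experiment. In the second it is $\tilde g(q)$, defined in the same way from $W'$ and $S_3'$. We have $\|g\|_{C^2}=O_*(1)$ and $\|\tilde g-g\|_{C^2}=O_*(\delta)$.

From now on, gradients are taken along $\Sigma$. Put $\Gamma=\sup_\Sigma\|\nabla g\|$. Since $\bar d\ge3$, either $\Sigma$ is connected or it has two components exchanged by $q\mapsto-q$. As $g$ is even, there is a number $\lambda$ with $|g-\lambda|\le C\Gamma$ on $\Sigma$. The quadratic form of $W^\top(S_3-\lambda I)W$ is therefore $O_*(\Gamma)$ on $\Sigma$.

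The only quadratic forms vanishing on $\Sigma$ are multiples of $\Omega$. To see this, reflect one spherical factor to remove the mixed block; each diagonal block must then be constant on its sphere. By equivalence of norms, there is a number $\lambda'$ with
$$\|S_3-\lambda I-\lambda'(S_2-yI)\|=O_*(\Gamma).$$
The left side is at least one by orthonormality, so $1/\Gamma=O_*(1)$.

The map $\|Wq\|^4\nabla g$ is a polynomial of bounded degree on $\Sigma$. Applying (8) on each component gives
$$\operatorname{vol}\{q\in\Sigma:\|\nabla g\|\le2\kappa\}=O_*(\kappa^c),\qquad0<\kappa<1. \tag{11}$$

*Step 4: integration by parts.* Put $\kappa=\delta^{1/3}$. Choose a smooth cutoff $\chi$ with values in $[0,1]$ that is zero where $\|\nabla g\|\le\kappa$, is one where $\|\nabla g\|\ge2\kappa$, and satisfies $\|\nabla\chi\|=O_*(1/\kappa)$. Let $g_a=g+a(\tilde g-g)$ for $0\le a\le1$. If the exponent defining $\tau$ is small enough, then $\|\nabla g_a\|\ge\kappa/2$ on the support of $\chi$.

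For smooth $\varphi$ with $|\varphi|\le1$,
$$\frac{d}{da}\int_\Sigma\varphi(g_a)\chi\pi_y=-\int_\Sigma\varphi(g_a)\operatorname{div}\!\left((\tilde g-g)\chi\pi_y\frac{\nabla g_a}{\|\nabla g_a\|^2}\right)=O_*(\Pi\delta\kappa^{-2}).$$
Combine this with (10) and (11). The image of $\pi_y$ under $g$ and the image of $\pi_y'$ under $\tilde g$ differ by $O_*(\Pi\delta^{c/3}+\Pi\delta^{1/3})$ in total variation. Integrating over the bounded set $Y$ and adding the exceptional probability from Step 2 gives
$$C\Pi\left\{\tau^c+\tau^{-C'}\left(\delta^{c/3}+\delta^{1/3}\right)\right\}.$$
A sufficiently small exponent in the definition of $\tau$, depending only on $\bar d$, makes this at most $C\Pi\delta^\gamma$. ∎

To prove the theorem, apply Lemma 5.5 to $G=M_{\theta'}-M_\theta$. For any three policies in $\mathcal K$, this gives (9) with $\delta=C\|\theta-\theta'\|$. The eigenvalues of $M_\theta(K)$ are bounded above and below on $\mathcal K$.

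For $i=0,\dots,n$, consider the experiment in which seeds $1,\dots,i$ are answered by $\theta'$ and the others by $\theta$. Consecutive experiments differ at one seed. Condition on all other seeds and on the learner's randomness. Its interaction with the remaining seed is then a deterministic strategy with at most three queries, and its output is a function of their answers. Lemma A.2 and the triangle inequality complete the proof. ∎

### A.6 Proof of Proposition 5.6

(a) Choose an interior point of $\Theta$ with $A$ invertible, and vary only $Q_T$. At the optimal policy, $F_t=(I+BR^{-1}B^\top P_{t+1})^{-1}A$ is invertible. Differentiating the Riccati recursion gives
$$\dot K_t^\star=H_t^{-1}B^\top\dot P_{t+1}F_t,\qquad\dot P_t=F_t^\top\dot P_{t+1}F_t .$$
If $\dot K^\star=0$, then $\dot P_{t+1}B=0$ for all $t$, and so $\dot P_t=A^\top\dot P_{t+1}A$. It follows that $\dot Q_TA^jB=0$ for $j<T$, and hence $\dot Q_T=0$. The map $Q_T\mapsto K^\star$ is therefore bi-Lipschitz on a small ball of dimension $m=d(d+1)/2$.

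Fix the seeds and the learner's randomness. Every answer is an affine function of the displacement $X$ of $Q_T$ from the center of this ball. With fewer than $m$ rollouts, the output is a function of $y_1,\dots,y_{m-1}$. Here $y_j=\langle G_j,X\rangle$, the matrices $G_1,\dots,G_m$ are orthonormal, and $G_j$ depends only on $y_1,\dots,y_{j-1}$.

The map $X\mapsto(y_1,\dots,y_m)$ preserves the norm and, by Fubini's theorem, Lebesgue measure. Once $y_1,\dots,y_{m-1}$ are fixed, the values of $y_m$ for which the output is $\varepsilon$-accurate lie in an interval of length $C\varepsilon$. The success probability, averaged over the ball, is thus at most $C\varepsilon$.

(b) Choose $z\neq0$ orthogonal to $\mathcal R_{T-1}$ and any $u\ne0$. Let $\theta'$ be $\theta$ with $A$ replaced by $A+\delta Buz^\top$. Then
$$K^\star_{T-1}(\theta')-K^\star_{T-1}(\theta)=\delta(R+B^\top Q_TB)^{-1}B^\top Q_TB\,uz^\top, \tag{12}$$
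which has norm $c\delta$.

The added term acts as an input. So under $\theta'$, for every policy and every $t\le T-1$,
$$z^\top x_t=z^\top\sum_{j\le t}A^{t-j}\xi_j .$$
The trajectory under $\theta'$ with seed $\xi$ therefore equals the trajectory under $\theta$ with seed $(I+\delta S)\xi$, where $S$ is strictly block lower triangular and does not depend on the policy. The Kullback–Leibler divergence of this seed from $\xi$ is $\delta^2\|S\|^2/2$. With $n$ seeds, Pinsker's inequality gives $d_{\rm TV}\le C\delta\sqrt n$.

Choose $\delta$ so that (12) has norm $3\varepsilon$. Success with probability $3/4$ at both systems forces $d_{\rm TV}\ge1/2$, so $n\ge c\varepsilon^{-2}$. ∎

### A.7 Proof of Theorem 5.1

For $k\ge4$, fix probes as in Theorem 5.2. The variable $\Xi$ is almost surely finite, and its law does not depend on $\theta$ or $r$. A sufficiently small $r$ gives accuracy $\varepsilon$ with probability $3/4$, using $4(2D+1)\le44d^2$ rollouts. The lower bound is Proposition 5.6(a).

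For $k\le3$, take an interior point $\theta$ of $\Theta$. Identity (12) holds for any nonzero $u$ and $z$. It provides $\theta'\in\Theta$ with $\|\theta-\theta'\|\le C\varepsilon$ and $\|K^\star(\theta)-K^\star(\theta')\|\ge3\varepsilon$. A successful learner has $d_{\rm TV}(\mathbb P_\theta,\mathbb P_{\theta'})\ge1/2$. By Theorem 5.4, it needs at least $c\varepsilon^{-\gamma}$ seeds, and hence at least that many rollouts. ∎
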